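# UniversalVote: Partition Voting Simulates Distribution-Free Poisoning Defenses for Multi-label Classification up to a Tight $k\log^2 C$ Factor

Claude

*Autonomous unpublished manuscript*

## Abstract

When an input has one correct label, accurate classifiers agree, so voting among them resists data poisoning. When it has many correct labels, accurate classifiers need not agree. It is therefore unclear whether voting ensembles such as PoisoningGuard are the right design for multi-label classification. We compare them with *all* defenses that predict $k$ of $C$ labels.

Suppose a defense meets a distribution-free precision goal, such as realizable or agnostic learning of a class, when $T$ of its $n$ training examples are modified. Suppose also that $T$ is at least of order $k\log C\log n$. For any fixed loss in precision, we construct base learners with which PoisoningGuard's partition ensemble certifies that goal against $\Omega(T/(k\log^2C))$ modifications. These learners share a public seed and need not be efficient. The factor $k\log^2C$ is necessary when base learners predict $k$ labels and $C\ge k^{16}$ is large.

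We also bound the cost of defending a given learner by one parameter of the known family of possible label sets. This parameter is at most of the order of the family's VC dimension. Once it and $T$ exceed $k$ times a polylogarithm, the bound is optimal in the worst case over learners, up to $k\,\mathrm{polylog}\,C$ and a constant rescaling of the precision loss.

## 1 INTRODUCTION

In *multi-class classification*, provable defenses against data poisoning follow one recipe: train base classifiers on small parts of the data and let them vote (Levine & Feizi, 2021; Jia et al., 2021). If $m$ clean examples suffice to learn, then a dataset of $n$ examples withstands about $n/m$ poisoned ones. Wang et al. (2022) conjectured that this rate is optimal. Hanneke et al. (2022) proved that voting attains the optimal error, up to constants, in realizable binary classification.

In *multi-label classification*, the reasoning behind the recipe fails. Suppose an input has $M$ true labels and each of $N$ base classifiers predicts $k$ of them at random. Every classifier has perfect precision, yet each true label receives only about $Nk/M$ votes.

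PoisoningGuard (Anonymous) extended bagging and Deep Partition Aggregation (DPA) to this setting. It certifies how many true labels the resulting ensembles keep under attack. Two basic questions remain. How much robustness is lost by committing to voting? And what determines the robustness that any defense can achieve?

**Our contribution.** We propose UniversalVote, a reduction that turns a defense into a base learner for PoisoningGuard's partition ensemble (PG-DPA). The voting rule and the certificate stay the same. The original defense may be randomized, may use unlimited computation, and need not come with a certificate.

The reduction produces base learners that are *replicable*, meaning that runs on independent data with a shared seed predict nearly the same labels. The sample size of such learners turns out to govern poisoning tolerance.

For modification attacks, and with the allowed loss in precision held fixed, we prove the following.

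- **Voting is universal.** Suppose any defense meets a distribution-free goal at a perturbation size $T\gtrsim k\log C\log n$. Then PG-DPA with a public seed certifies that goal at size $\Omega(T/(k\log^2C))$ (Theorem 1).
- **The factor is tight.** For large $C\ge k^{16}$ and large $n$, some realizable problem admits a defense against $n/40$ modifications. On that problem, PG-DPA with $k$-label base learners certifies only $O(n/(k\log^2C))$ (Theorem 2).
- **Label structure sets the price.** We assign a number $s$ to each family of possible label sets. If the family is known, any learner on $m$ examples can be defended against $\Omega(n/(ms\log^2C))$ modifications. Some learners cannot be defended against more than $O(nk\log^2C/(ms))$, provided $s\gtrsim k\log^2C$ and $T$ exceeds the threshold above. The two bounds measure $s$ at accuracies that differ by a constant factor (Theorem 3).

## 2 BACKGROUND AND RELATED WORK

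**Provable defenses.** PoisoningGuard builds on bagging (Jia et al., 2021) and DPA (Levine & Feizi, 2021). Recent work sharpens or unifies such certificates (Mohgaonkar et al., 2026; Rose & Oprea, 2026). Ghitu & Wicker (2026) extend them to language generation, distinguishing unchanged outputs from valid ones. These works certify given mechanisms. We compare one mechanism with all others.

**Limits of learning under poisoning.** Gao et al. (2021) showed that PAC learnability implies learnability under a sublinear number of targeted poisons. For binary labels, optimal rates are due to Hanneke et al. (2022) in the realizable case and, up to logarithms, to Chornomaz et al. (2025) in the agnostic case. We follow the latter in showing the seed to the attacker. Hanneke et al. (2026) characterize learnability with a bounded number of correct answers and no poisoning.

**Privacy and replicability.** Replicability is due to Impagliazzo et al. (2022), and its pointwise form to Hopkins et al. (2025). We use the conversion from robustness to differential privacy of Asi et al. (2023) and Hopkins et al. (2023). Bun et al. (2023) convert privacy to replicability at a quadratic cost in samples, which is too much here. We instead bound mutual information under subsampling, in the spirit of Blanc (2023).

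The closest lower bounds concern selection. Steinke & Ullman (2017) treat private selection. A recent preprint (arXiv:2612.46744) shows that replicably selecting $k$ of $C$ Bernoulli coordinates takes $\Omega(k\log^2(C/k))$ samples. Theorem 2 differs in two ways. It does not assume replicable base learners, and it holds on a realizable problem where another defense tolerates a constant fraction of poison.

## 3 OUR DESIGN

### 3.1 PROBLEM FORMULATION

**Data poisoning attacks.** An example is a pair $(x,L)$, where $x$ lies in a finite input space and $L\subseteq[C]$ is its set of true labels. No bound depends on the size of the input space. We assume $C\ge2$ and write $\mathcal Y$ for the set of $k$-subsets of $[C]$.

A *defense* maps an input $x$, a list $D$ of $n$ examples and a random seed $\omega$ to a prediction $G(x;D,\omega)\in\mathcal Y$. The attacker sees $D$, $\omega$ and the test example, and then replaces at most $T$ entries of $D$.

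**Robust precision.** Let dist denote Hamming distance. For a data distribution $P$, define
$$\mathrm{prec}_T(G;P)=\frac1k\,\mathbb E\min_{\mathrm{dist}(D,D')\le T}|G(x;D',\omega)\cap L|,$$
where $D\sim P^n$, $(x,L)\sim P$ and $\omega$ are independent. The minimum is PoisoningGuard's certified intersection size, computed exactly. The clean precision is $\mathrm{prec}_0$.

**Distribution-free goals.** A *goal* is a convex real function $\Phi$ of $P$. A defense *meets* $\Phi$ at size $T$ if $\mathrm{prec}_T(G;P)\ge\Phi(P)$ for all $P$. The two standard learning requirements are goals.

- *Realizable learning of a class $\mathcal H$.* Call $P$ realizable if, for some $h\in\mathcal H$, we have $L=h(x)$ and $|L|\ge k$ almost surely. Set $\Phi=1-\varepsilon$ on realizable distributions and $\Phi=0$ elsewhere. This is convex because the components of a realizable mixture are realizable.
- *Agnostic learning.* Let $\Phi(P)$ be the best precision in a class of predictors, minus $\varepsilon$. This is a maximum of affine functions.

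**Ensemble classifier.** PG-DPA splits the list into $N\le n$ parts of $\lfloor n/N\rfloor$ examples. On each part, a base learner casts a *ballot* of $k_b$ labels. The ensemble predicts the $k$ labels with the largest vote counts $n_l$. Base learners may share the seed, and $k_b=k$ unless stated otherwise. We assign examples by position rather than by hash, so one modification affects one ballot.

Let $l_r$ be the true label with the $r$-th largest count, and define $s_r$ likewise for false labels. PoisoningGuard's certificate (its Theorem 2) is at least $r$ whenever
$$n_{l_r}-T>n_{s_{k-r+1}}+T.\tag{1}$$
If there are at most $k-r$ false labels, the value $r$ is automatic. The *certified precision* is the expected certificate divided by $k$.

Let $V$ be the least intersection size that can be obtained by rewriting at most $T$ ballots and breaking ties adversarially. PoisoningGuard's certificate never exceeds $V$. Our positive results use only (1), and our lower bound for voting applies to $V$.

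**Notation.** Throughout, $\delta\in(0,1/2]$ and $c$ is a sufficiently large absolute constant. We put
$$T_0=c\,k\ln(C/\delta)\ln(n/\delta),\qquad \Gamma=c\,k\,\delta^{-4}\ln^2(C/\delta).$$

### 3.2 REDUCING AN ARBITRARY DEFENSE TO PG-DPA

A learner $g$ on $m$ examples is *$\gamma$-replicable* if, for all $P$ and $x$,
$$\mathbb E\,|g(x;B,\omega)\setminus g(x;B',\omega)|\le\gamma k,$$
where $B,B'\sim P^m$ are independent. Such a learner gives PG-DPA a large vote margin on most labels.

**Building the base learner.** The learner must imitate a defense trained on $n$ examples while seeing only about $n/T$ of them. We proceed in four steps.

1. Resample a short list up to length $n$. The missing copies of the test example count as poison, which the defense tolerates.
2. Weight each prediction by $e^{-j}$, where $j$ is the number of modifications needed to produce it.
3. Average these weights over subsamples of a somewhat longer list. The average barely depends on the list.
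4. Round the average to $k$ labels using the shared seed.

**Theorem 1** (Universality). *Suppose a defense on $n$ examples meets a goal $\Phi$ at size $T$, where $T_0\le T\le n$. Then there is a $\delta$-replicable learner $g$ on $m\le\Gamma n/T$ examples with $\mathrm{prec}_0(g;P)\ge\Phi(P)-\delta$ for all $P$.*

*With this base learner and any $n'\ge m$ examples, PG-DPA has certified precision at least $\Phi(P)-5\delta$ for all $P$, at every perturbation size*
$$T'\le\frac{n'}{n}\cdot\frac{T}{4\Gamma}.$$

*Proof.* See Appendix A. $\square$

The ensemble also certifies that an expected fraction $1-8\delta$ of its own predicted labels cannot change (Lemma 1). This can be checked without knowing the true labels.

Theorem 1 yields a multi-label counterpart of the law conjectured by Wang et al. (2022). Let $T^*$ be the largest size $T\le n$ at which some defense meets $\Phi$. Let $m_\delta(\Phi)$ be the least sample size of a $\delta$-replicable learner with clean precision at least $\Phi$. For $n\ge m_\delta(\Phi+4\delta)$, Lemma 1 and Theorem 1 give
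$$\left\lfloor\frac{n}{4\,m_\delta(\Phi+4\delta)}\right\rfloor\le T^*\le\max\left\{T_0,\ \frac{\Gamma n}{m_\delta(\Phi-\delta)}\right\}.\tag{2}$$

### 3.3 SHOWING THAT THE FACTOR IS TIGHT

**Building a hard problem.** Each training example carries a hint that lists some true labels of the test input. Labels appear in hints at different rates, and a defense can simply count hints.

We arrange about $\log C$ levels of rates, each half as populated as the level below. A base learner with far fewer than $\log^2C$ hints cannot distinguish nearby levels. If it votes often for a true label, it must also vote for the more numerous labels slightly below, and it runs out of votes. Spreading the hints over about $k$ groups contributes the factor $k$.

**Theorem 2** (Tightness). *For every $k\ge1$ and $C\ge\max\{c,k^{16}\}$, there is a finite class $\mathcal H$ with the following properties.*

*(a) A deterministic defense has $\mathrm{prec}_T\ge0.9$ on every realizable distribution, for all $n$ and $T\le n/40$.*

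*(b) Let $n\ge k\ln^3C$, $k_b\le k$ and $T\ge c\,n/(k_b\ln^2C)$. For every $N$ and every choice of base learners, PG-DPA has $\mathbb E V/k\le0.1$ on some realizable distribution.*

*Proof.* See Appendix B. $\square$

For $k_b=k$ and fixed $\delta\le0.1$, this matches Theorem 1 up to a constant factor.

### 3.4 CHARACTERIZING THE ROLE OF LABEL STRUCTURE

Suppose the defender knows a nonempty family $\mathcal L$ that contains every possible set of true labels. Call $P$ an *$\mathcal L$-distribution* if $L\in\mathcal L$ almost surely. We ask what it costs to make a given learner robust while preserving its precision.

**One-sided sample size.** For a distribution $\pi$ on $\mathcal Y$, write $\pi[L]=\mathbb E_{Y\sim\pi}|Y\cap L|/k$. Let $\hat\pi_s$ be the empirical distribution of $s$ independent draws from $\pi$. Define $s_\delta(\mathcal L)$ as the least $s\ge1$ such that, for every $\pi$, some distribution $Q$ on $\mathcal Y$ satisfies
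$$\mathbb E\max_{L\in\mathcal L}\big(\hat\pi_s[L]-Q[L]\big)\le\delta.\tag{3}$$
Thus one fixed randomized prediction does about as well as the sampled ballots on every possible label set. Unlike uniform convergence, (3) is one-sided and allows $Q\ne\pi$. A related relaxation underlies the one-sided approximants of Bukh & Nivasch (2017).

**Theorem 3** (Label structure). *The following hold for every $\mathcal L$.*

*(a) Let $g$ be any learner on $m$ examples. With a suitable base learner, PG-DPA has certified precision at least $\mathrm{prec}_0(g;P)-16\delta$ on every $\mathcal L$-distribution whenever*
$$1\le T\le\frac{\delta^8}{c\ln^2C}\cdot\frac{n}{m\,s_\delta(\mathcal L)}.$$

*(b) Suppose $s_{7\delta}(\mathcal L)\ge2\Gamma/\delta^2$. For all $m$ and $n$, there are an input space and a learner $g$ on $m$ examples with the following property. If a defense has $\mathrm{prec}_T(G;P)\ge\mathrm{prec}_0(g;P)-\delta$ on every $\mathcal L$-distribution, and $T_0\le T\le n$, then*
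$$T\le\frac{2\Gamma}{\delta^2}\cdot\frac{n}{m\,s_{7\delta}(\mathcal L)}.$$

*Proof.* See Appendix C. $\square$

Part (b) applies to all defenses, including those that never run $g$.

## 4 EVALUATION

Our evaluation is analytical. We compute what Theorem 3 gives for several label structures, with $\delta\le1/20$ fixed.

**Bounded VC dimension.** If $\mathcal L$ has VC dimension $d\ge1$, then $s_\delta=O(d/\delta^2)$. To see this, take $Q=\pi$ and replace each sampled ballot by a uniformly random member. By Jensen's inequality, this can only increase the left side of (3). The classical uniform convergence bound $O(\sqrt{d/s})$ then applies.

For example, suppose label sets have the form $\{l:\langle w_l,u\rangle>0\}$ for known embeddings $w_l\in\mathbb R^d$. Then PG-DPA can certify $\Omega(n/(md\log^2C))$ modifications, however many labels are true. Private data release has a similar dependence on $d$ (Blum et al., 2008).

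**Unstructured labels.** Let $k=1$, and let $\mathcal L$ consist of all sets of at most $M\le C/2$ labels. Take $\pi$ uniform on $2M$ labels, and let $L$ be the set of sampled labels. For $s\le M$, we have $\hat\pi_s[L]=1$ and $\mathbb E\,Q[L]\le1/2$. Hence $s_{7\delta}>M$.

For $M=\lfloor C/2\rfloor$, large $C$ and large $n$, some learners therefore cannot be defended beyond $O(n\log^2C/(mC))$ modifications. This is far below the multi-class rate $n/m$.

**A generic label.** Let $k=1$, and let $\mathcal L$ consist of the singletons and all sets containing label 1. Its VC dimension is at least $C-1$, but $s_\delta=O(\delta^{-3})$.

Indeed, let $F$ be the set of labels of mass below $\delta/2$, and obtain $Q$ by moving their mass to label 1. If $1\in L$, then $Q[L]=\pi[L\cup F]$, and there are at most $2^{2/\delta}$ sets $L\cup F$. These sets contribute $O(1/\sqrt{\delta s})$ to (3). Singletons contribute $\delta/2+O(1/\sqrt s)$. So VC dimension alone does not determine the price.

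## 5 CONCLUSION

For distribution-free goals and perturbation sizes above $T_0$, partition voting with a public seed loses a factor $O(k\log^2C)$ against the best defense, at any fixed loss in precision. For $k$-label ballots and large vocabularies, this factor is necessary. Our reduction is information-theoretic, and we have not optimized its dependence on $\delta$. Whether ballots much longer than $k$ can reduce the factor remains open.

## A PROOF OF THEOREM 1

We write TV for total variation distance and set
$$t=\lceil k\ln(C/\delta)\rceil,\qquad\Lambda=\delta^{-2}\ln C,\qquad K=\lceil e^2\Lambda/\delta^2\rceil.$$
We use the Chernoff bound in this form: a sum of independent Bernoulli variables with mean at most $b/8$ reaches $b$ with probability at most $(e/8)^b\le e^{-b}$.

**Lemma 1** (Voting). *Let $g$ be $\gamma$-replicable on $m\le n$ examples. Take $N=\lfloor n/m\rfloor$ and an integer $T\le n/(4m)$. Then PG-DPA has certified precision at least $\mathrm{prec}_0(g;P)-4\gamma$. With its own prediction in place of $L$, the expected certificate is at least $(1-8\gamma)k$.*

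*Proof.* Let $Y_1,\dots,Y_N$ be the ballots, each computed from $m$ examples of its part. Let $Y_0$ be the output of $g$ on a fresh sample with the same seed. Put
$$\mu=\frac1N\sum_j|Y_0\setminus Y_j|=\frac1N\sum_j|Y_j\setminus Y_0|,$$
so that $\mathbb E\mu\le\gamma k$. Let $a=\lfloor4\mu\rfloor$. At most $a$ labels in $Y_0$ have $n_l\le3N/4$. At most $a$ labels outside $Y_0$ have $n_l\ge N/4$.

For any set $L$, put $r=|Y_0\cap L|-a$, and assume $r\ge1$. At least $r$ labels in $L$ have more than $3N/4$ votes. At most $|Y_0\setminus L|+a=k-r$ labels outside $L$ have $N/4$ votes or more. Since $T\le N/4$, condition (1) holds. Taking expectations proves the first claim.

Taking $L=Y_0$ shows that the prediction shares at least $k-a$ labels with $Y_0$. Taking $L$ to be the prediction then gives a certificate of at least $k-2a$. $\square$

**Lemma 2** (Rounding). *There are a set $\mathcal W$ with $\ln|\mathcal W|\le\Lambda$, distributions $v_Y$ on $\mathcal W$, and functions $f_L:\mathcal W\to[0,1]$ such that $\langle v_Y,f_L\rangle=|Y\cap L|/k$. Write $\mathcal Q=\mathrm{conv}\{v_Y:Y\in\mathcal Y\}$ and $q[L]=\langle q,f_L\rangle$. There is a random map $\mathrm{Rd}:\mathcal Q\to\mathcal Y$ such that, for all $q,q',L$,*
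$$\mathbb E|\mathrm{Rd}(q)\cap L|\ge k(q[L]-\delta),\qquad\mathbb E|\mathrm{Rd}(q)\setminus\mathrm{Rd}(q')|\le k\big(2\,\mathrm{TV}(q,q')+\delta\big).$$

*Proof.* Suppose $k\le\delta^{-2}$. Let $\mathcal W=\mathcal Y$, let $v_Y$ be the point mass at $Y$, and let $f_L(Y)=|Y\cap L|/k$. We use correlated sampling (Kleinberg & Tardos, 2002). Draw independent uniform points $(w,\xi)\in\mathcal W\times[0,1]$, and return the first $w$ with $\xi<q(w)$. The output has law $q$. The outputs for $q$ and $q'$ agree with probability at least $(1-\mathrm{TV})/(1+\mathrm{TV})\ge1-2\,\mathrm{TV}$.

Suppose $k>\delta^{-2}$. Let $\mathcal W=[C]$, let $v_Y$ be uniform on $Y$, and let $f_L$ be the indicator of $L$. Every $q\in\mathcal Q$ has $kq(l)\le1$. Draw independent uniform $\xi_l\in[0,1]$ and form the set $\{l:\xi_l<kq(l)\}$. Its size has mean $k$ and variance at most $k$. We can therefore correct its size to $k$ with at most $\sqrt k\le\delta k$ insertions or deletions in expectation.

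Before correction, the expected intersection with $L$ is $kq[L]$. The sets for $q$ and $q'$ have expected symmetric difference $2k\,\mathrm{TV}(q,q')$. Both claims follow, since the one-sided difference of two $k$-sets is half their symmetric difference. $\square$

**Lemma 3** (Resampling). *Suppose $(t+1)\lceil\ln(8n/\delta)\rceil\le T\le n$. There is an integer $\nu\le17(t+1)n/T$ with the following property. With probability at least $1-\delta$, a uniformly random map $\iota:[n]\to[\nu]$ is* balanced, *meaning that each value has at most $T/(t+1)$ preimages.*

*Proof.* Put $b=\lfloor T/(t+1)\rfloor$ and $\nu=\lceil8n/b\rceil\le8n$. The bound on $\nu$ follows from $b\ge T/(2t+2)$. By the Chernoff and union bounds, the failure probability is at most $8ne^{-b}\le\delta$. $\square$

The next lemma combines the robustness-to-privacy conversion of Asi et al. (2023) and Hopkins et al. (2023) with subsampling. A *transversal* of an array selects one entry from each row.

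**Lemma 4** (Smoothing). *Let $\mathcal Z$ be finite and $f:\mathcal Z^\nu\to\mathcal Y$. There is a map from $\nu\times K$ arrays $B$ over $\mathcal Z$ to points $q_B\in\mathcal Q$ with two properties.*

*(i) For all $B$ and $L$, if $S$ is a uniformly random transversal of $B$, then*
$$q_B[L]\ge\frac1k\,\mathbb E_S\min_{\mathrm{dist}(S,S')\le t}|f(S')\cap L|-\delta.$$

*(ii) If the entries of $B$ are i.i.d. from any distribution $P$, then $\mathbb E\,\mathrm{TV}(q_B,\mathbb Eq_B)\le\delta$.*

*Proof.* Let $j(S,Y)$ be the distance from $S$ to $f^{-1}(Y)$, which is infinite if that set is empty. Define
$$p_S=\frac{\sum_Ye^{-j(S,Y)}v_Y}{\sum_Ye^{-j(S,Y)}},$$
and let $q_B$ be the average of $p_S$ over all transversals of $B$.

The denominator is at least 1. So the sets $Y$ with $j(S,Y)>t$ have total weight at most $C^ke^{-t}\le\delta$. This proves (i).

For (ii), note that changing one entry of $S$ changes each finite $j(S,Y)$ by at most 1. It therefore changes each coordinate of $p_S$ by a factor of at most $e^2$.

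Draw $S\sim P^\nu$ and $W\sim p_S$. Form row $B_i$ by placing $S_i$ at a uniform position among $K-1$ fresh samples. Then $B$ has i.i.d. entries and is independent of the positions. Hence $W$ has conditional law $q_B$ given $B$.

Condition on $(W,S_{<i})$, and let $\sigma$ be the conditional density of $S_i$ with respect to $P$. Bayes' rule and the ratio bound give $0\le\sigma\le e^2$. The conditional density of $B_i$ with respect to $P^K$ is $K^{-1}\sum_j\sigma(B_{ij})$. Since KL divergence is at most $\chi^2$ divergence, the KL divergence of this row from $P^K$ is at most $\mathbb E_P(\sigma-1)^2/K$.

Taylor's theorem gives $(u-1)^2\le2e^2(u\ln u-u+1)$ on $[0,e^2]$. So the row's divergence is at most $(2e^2/K)\,\mathbb E_P[\sigma\ln\sigma]$. Averaging over the conditioning gives
$$I(W,S_{<i};B_i)\le\frac{2e^2}{K}\,I(W;S_i\mid S_{<i}).$$
The rows are independent, and $B_{<i}$ is obtained from $S_{<i}$ using independent randomness. By the chain rule and data processing,
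$$I(W;B)=\sum_iI(W,B_{<i};B_i)\le\sum_iI(W,S_{<i};B_i)\le\frac{2e^2}{K}I(W;S)\le\frac{2e^2\Lambda}{K}\le2\delta^2.$$
Finally, $I(W;B)=\mathbb E\,\mathrm{KL}(q_B\|\mathbb Eq_B)$, so Pinsker's and Jensen's inequalities give (ii). $\square$

**Shrinking the defense.** Let $G$ meet $\Phi$ at size $T$, and take $\nu$ and $\iota$ from Lemma 3. For a list $S$ of $\nu$ examples, define a list $D(S)$ of length $n$. Its $i$-th entry is $S_{\iota(i)}$ if $\iota(i)<\nu$, and a fixed dummy example otherwise. Put $f_x(S)=G(x;D(S),\omega)$.

Draw $S\sim P^\nu$ and a test example $z=(x,L)\sim P$. Let $\tilde S=(S_1,\dots,S_{\nu-1},z)$, with empirical distribution $\hat P$. Let $\tilde D=(\tilde S_{\iota(i)})_{i\le n}$.

By exchangeability, $(\tilde D,z)$ has the same law as $(\tilde D,\tilde S_J)$, where $J\in[\nu]$ is uniform and independent. Given $\tilde S$, the latter pair has law $\hat P^n\times\hat P$. Convexity of $\Phi$ therefore gives
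$$\frac1k\,\mathbb E\min_{\mathrm{dist}(\tilde D,D')\le T}|G(x;D',\omega)\cap L|\ge\mathbb E\,\Phi(\hat P)\ge\Phi(P).$$
Suppose $\iota$ is balanced and $\mathrm{dist}(S,S')\le t$. Then $D(S')$ differs from $\tilde D$ only on the preimages of at most $t+1$ values, so in at most $T$ entries. Consequently,
$$\frac1k\,\mathbb E\min_{\mathrm{dist}(S,S')\le t}|f_x(S')\cap L|\ge\Phi(P)-\delta.\tag{4}$$

**Defining the base learner.** Its seed is $(\omega,\iota,\mathrm{Rd})$. It arranges $m=\nu K$ examples in an array $B$, applies Lemma 4 to $f_x$, and returns $\mathrm{Rd}(q_B)$.

A random transversal of $B$ has law $P^\nu$. By (4), Lemma 4(i) and Lemma 2, the clean precision is at least $\Phi(P)-3\delta$. For independent arrays, Lemma 4(ii) gives $\mathbb E\,\mathrm{TV}(q_B,q_{B'})\le2\delta$. By Lemma 2, the learner is $5\delta$-replicable.

Run this construction with $\delta/5$ in place of $\delta$. For large $c$, the condition $T\ge T_0$ implies the hypothesis of Lemma 3, and $\nu K\le\Gamma n/T$. This proves the first claim of the theorem. Lemma 1 gives the second. $\square$

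## B PROOF OF THEOREM 2

**The class.** Put
$$A=\lceil k/20\rceil,\qquad U=\lfloor C/(2k^2)\rfloor,\qquad\lambda=\lfloor\tfrac14\log_2U\rfloor.$$
Since $C\ge k^{16}$ is large, $\lambda\ge\frac7{32}\log_2C-2\ge\frac14\ln C$.

Identify $AUk\le C/2$ of the labels with triples $(a,y,b)$, consisting of a group $a\in[A]$, an item $y\in[U]$ and a copy $b\in[k]$. Reserve $k$ further labels, which are never true.

An input consists of an index $i\in[C]$ and, for every other index $j$, a *hint* $(a_j,H_j)$ with $a_j\in[A]$ and $H_j\subseteq[U]$.

A hypothesis specifies sets $O_{j,a}\subseteq[U]$ and distinguished items $o_{j,a}\in O_{j,a}$. An input is *admissible* if $o_{j,a_j}\in H_j\subseteq O_{j,a_j}$ for all its hints. An admissible input with index $i$ receives the label set
$$L_i=\{(a,y,b):y\in O_{i,a}\}.$$
All other inputs receive $\emptyset$. Realizable distributions are therefore supported on admissible inputs.

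**Proof of (a).** For a test index $i$, let each training example *report* its hint for $i$. An example whose own index is $i$ instead reports $(1,\{y:(1,y,1)\in L\})$, where $L$ is its label set.

In the poisoned list, let $r_a$ be the number of reports for group $a$, and let $y_a$ be an item that occurs in the most such reports. Predict $\lfloor kr_a/n\rfloor$ copies of $(a,y_a)$ for each $a$. At most $A-1\le k/20$ places remain, and we fill them arbitrarily.

Suppose $T_a$ of the reports for group $a$ come from modified examples. Then $o_{i,a}$ occurs at least $r_a-T_a$ times, while an item outside $O_{i,a}$ occurs at most $T_a$ times. So $y_a\in O_{i,a}$ unless $r_a\le2T_a$. The number of false predictions is at most $2kT/n+k/20\le k/10$. $\square$

**The hard distributions.** Give every triple $(j,a,y)$ an independent *level* $\theta_{j,a,y}$, which equals $u\ge0$ with probability $2^{-u-1}$. Define
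$$\alpha(u)=\begin{cases}0,&u\le\lambda,\\ \dfrac{\pi}{2\lambda}\min\{\max\{u-2\lambda,1\},\lambda\},&u>\lambda.\end{cases}$$
Set $O_{j,a}=\{y:\theta_{j,a,y}>\lambda\}$. Under $P_\theta$, the index $i$ is uniform, the label set is $L_i$, and the hints are independent. Each $a_j$ is uniform, and $H_j$ contains each $y$ independently with probability $\sin^2\alpha(\theta_{j,a_j,y})$.

An item of level at least $3\lambda$ occurs in every hint for its group. So $P_\theta$ is realizable if each pair $(j,a)$ has such an item. This fails with probability at most $Ck\exp(-U^{1/4})\le0.1$.

**Proof of (b).** If $T\ge N$, the attacker gives all ballots to reserved labels, and $V=0$. Assume $T<N$, and put
$$m=\lfloor n/N\rfloor,\qquad\tau=\frac{Tk_b}{Nk}<1,\qquad\kappa=16/c.$$
The assumptions on $T$ and $n$ give
$$1\le m\le\kappa k\lambda^2\tau,\qquad m/A\le20\kappa\lambda^2\tau,\qquad\tau N\ge\ln(50C).\tag{5}$$

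*Step 1: only frequently chosen labels survive.* The attacker can rewrite $T$ ballots cyclically so that each reserved label gets at least $\lfloor\tau N\rfloor$ votes. Hence $V$ is at most the number of true labels with $n_l>\tau N$.

Fix the seed, the test input, its index $i$, and all levels for indices other than $i$. The test input contains no hint for $i$. So the remaining levels, which we now call $\theta$, keep their original law.

Let $\psi_\theta(l)$ be the probability that a uniformly chosen base learner votes for $l$, given that none of its examples has index $i$. Then $\sum_l\psi_\theta(l)\le k$. For large $C$, (5) also gives
$$\mathbb E[n_l\mid\theta]/N\le\psi_\theta(l)+m/C\le\psi_\theta(l)+\tau/16.$$
The ballots are independent given $\theta$. By the Chernoff bound and (5),
$$\mathbb EV\le\sum_l\Pr_\theta\big[l\in L_i,\ \psi_\theta(l)>\tau/16\big]+\frac1{50}.\tag{6}$$

*Step 2: lowering a level preserves votes.* Put $\Delta=\lceil15+2\log_2(1/\tau)\rceil$. By (5), $1/\tau\le k\lambda^2$. Therefore, for large $C$,
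$$\Delta\le16+\tfrac18\log_2C+4\log_2\lambda\le\lambda.$$
Suppose $l=(a,y,b)$ has level $u>\lambda$ and $\psi_\theta(l)>\tau/16$. Obtain $\theta'$ by lowering this one level by $\Delta$. We claim that
$$\psi_{\theta'}(l)\ge\tau^2/1024.\tag{7}$$
Under our conditioning, the change affects only whether $y$ belongs to hints for $i$ in group $a$. Each example has such a hint with probability $1/A$.

If $u\le2\lambda$, both inclusion probabilities are at most $2.5/\lambda^2$. By (5), the two laws of a part are within total variation distance $50\kappa\tau\le\tau/32$. So (7) holds.

If $u>2\lambda$, write $\alpha=\alpha(u)$ and $\alpha'=\alpha(u-\Delta)$. We may assume $\alpha'<\alpha$, since otherwise nothing changes. We have $\alpha'\ge\pi/(2\lambda)$ and $\alpha-\alpha'\le\pi\Delta/(2\lambda)$. Hence $\sin\alpha/\sin\alpha'\le\alpha/\alpha'\le1+\Delta$. The $\chi^2$ divergence of the old inclusion bit from the new one is
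$$\frac{(\sin^2\alpha-\sin^2\alpha')^2}{\sin^2\alpha'\cos^2\alpha'}=\sin^2(\alpha-\alpha')\left(\frac{\sin\alpha}{\sin\alpha'}+\frac{\cos\alpha}{\cos\alpha'}\right)^2\le\left(\frac{\pi\Delta(\Delta+2)}{2\lambda}\right)^2\le\frac{4\Delta^4}{\lambda^2}.$$
For a whole part, the second moment of the likelihood ratio is thus at most
$$\exp\left(\frac{4m\Delta^4}{A\lambda^2}\right)\le\exp(80\kappa\tau\Delta^4)\le e.$$
The last step holds for large $c$ because $\tau\Delta^4$ is bounded on $0<\tau<1$. Cauchy–Schwarz now gives $\psi_\theta(l)^2\le e\,\psi_{\theta'}(l)$, which implies (7).

*Step 3: counting.* For each $l$, the map $\theta\mapsto\theta'$ is injective and multiplies probability by $2^\Delta$. By (7), the sum in (6) is at most
$$2^{-\Delta}\,\mathbb E\,\big|\{l:\psi_\theta(l)\ge\tau^2/1024\}\big|\le2^{-\Delta}\,\frac{1024k}{\tau^2}\le\frac k{32}.$$
Averaging over everything we fixed gives $\mathbb EV/k\le1/32+1/50$. Since $P_\theta$ is realizable with probability at least $0.9$, some realizable $P_\theta$ has $\mathbb EV/k\le0.1$. $\square$

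## C PROOF OF THEOREM 3

We use the notation of Appendix A. A distribution $Q$ on $\mathcal Y$ gives the point $\sum_YQ(Y)v_Y\in\mathcal Q$, which has the same values $Q[L]$. Every point of $\mathcal Q$ arises in this way.

**Proof of (a).** Put $s=s_\delta(\mathcal L)$, $\rho=\delta/\Lambda$ and $J=\lceil(\rho\delta)^{-2}\rceil=\lceil\delta^{-8}\ln^2C\rceil$.

Fix $x$, and let $\pi$ be the law of $g$'s prediction at $x$. The new base learner runs $g$ on $sJ$ disjoint samples with independent seeds. It divides the predictions into $J$ batches of size $s$, with empirical distributions $\hat\pi^1,\dots,\hat\pi^J$. Define
$$\ell_j(q)=\max_{L\in\mathcal L}\big(\hat\pi^j[L]-q[L]\big),\qquad\hat F(q)=\frac1J\sum_j\ell_j(q)+\rho\,\mathrm{KL}(q\,\|\,\mathrm{Unif}(\mathcal W)).$$
The learner returns $\mathrm{Rd}(\hat q)$, where $\hat q$ minimizes $\hat F$ over $\mathcal Q$.

Let $F=\mathbb E\hat F$, with minimizer $q^*$. Evaluating $F$ at the distribution $Q$ from (3) gives $F(q^*)\le\delta+\rho\Lambda=2\delta$. So, for every $L\in\mathcal L$,
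$$\pi[L]-q^*[L]\le\mathbb E\,\ell_1(q^*)\le2\delta.\tag{8}$$

We show that $\hat q$ is close to $q^*$ by the stability argument of Bousquet & Elisseeff (2002). Each $\ell_j$ is convex and 1-Lipschitz in TV. By Pinsker's inequality, each regularized objective exceeds its minimum by at least $2\rho$ times the squared TV distance to its minimizer.

Replace one batch, and let $\hat q'$ be the new minimizer. Adding the strong convexity inequalities for the two objectives gives
$$4\rho\,\mathrm{TV}(\hat q,\hat q')^2\le\frac2J\,\mathrm{TV}(\hat q,\hat q').$$
Thus $\mathrm{TV}(\hat q,\hat q')\le1/(2\rho J)$. Exchanging each batch with an independent copy yields $\mathbb E[F(\hat q)-\hat F(\hat q)]\le1/(2\rho J)$. Also $\mathbb E\hat F(\hat q)\le F(q^*)$. Therefore
$$2\rho\,\mathbb E\,\mathrm{TV}(\hat q,q^*)^2\le\mathbb EF(\hat q)-F(q^*)\le\frac1{2\rho J},$$
and so $\mathbb E\,\mathrm{TV}(\hat q,q^*)\le\delta/2$.

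The point $q^*$ depends only on $\pi$. By the triangle inequality and Lemma 2, the learner is $3\delta$-replicable. By (8) and Lemma 2, its clean precision is at least $\mathrm{prec}_0(g;P)-3.5\delta$. It uses $msJ$ examples, so Lemma 1 completes the proof. $\square$

**Proof of (b).** Put $I=\lceil n/\delta\rceil$ and $p=\min\{1,2\ln(1/\delta)/m\}$. An input consists of an index $i\in[I]$ and, for every $j\ne i$, an entry that is either a $k$-set or blank. On a test input with index $i$, the learner $g$ returns the first nonblank entry for $i$ among its $m$ examples. If there is none, it returns a fixed $k$-set.

Given pairs $(\pi_j,L_j)_{j\in[I]}$ with $L_j\in\mathcal L$, define $P$ as follows. The index $i$ is uniform and the label set is $L_i$. Independently, each entry $j\ne i$ is drawn from $\pi_j$ with probability $p$ and is blank otherwise.

The learner finds no entry with probability $(1-p(1-1/I))^m\le\delta$. A defense as in (b) therefore satisfies
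$$\mathrm{prec}_T(G;P)\ge\frac1I\sum_i\pi_i[L_i]-2\delta.\tag{9}$$

*Step 1: extracting an aggregation rule.* Put $n_1=\min\{n,\max\{T,\lceil np/\delta\rceil\}\}$. Take $\nu$ and $\iota$ from Lemma 3, applied to $n_1$ and $T$. Let $\Pi$ be the finite set of pairs $(\pi,L)$ in which $\pi$ is the empirical distribution of $\nu$ members of $\mathcal Y$ and $L\in\mathcal L$.

Fix any prior on $\Pi$, and draw the pairs $(\pi_j,L_j)$ independently from it. We define a random rule $\mathrm{Agg}:\mathcal Y^{n_1}\to\mathcal Y$ that simulates $G$ without knowing $(\pi_i,L_i)$.

The rule draws the test index $i$, the other pairs, the test input, and $n$ training examples with indices different from $i$. It marks each entry for $i$ as nonblank with probability $p$. It fills the marked entries in order with its arguments, leaves any excess blank, and runs $G$.

Suppose the arguments are i.i.d. from $\pi_i$. The simulation can then be coupled to agree with the real experiment unless a training example has index $i$ or more than $n_1$ entries are marked. Each event has probability at most $\delta$. Moreover, changing $T$ arguments changes at most $T$ examples. By (9),
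$$\frac1k\,\mathbb E_{\mathbf Y\sim\pi^{n_1},\,\mathrm{Agg}}\min_{\mathrm{dist}(\mathbf Y,\mathbf Y')\le T}|\mathrm{Agg}(\mathbf Y')\cap L|\ge\pi[L]-4\delta\tag{10}$$
holds on average over the prior. There are finitely many deterministic rules. By the minimax theorem, one random rule satisfies (10) for every $(\pi,L)\in\Pi$.

*Step 2: recovering (3).* For $S\in\mathcal Y^\nu$, put $f(S)=\mathrm{Agg}(S_{\iota(1)},\dots,S_{\iota(n_1)})$. These arguments are i.i.d. from the empirical distribution $\hat S$ of $S$. By (10) and Lemma 3, for every $S$ and $L\in\mathcal L$,
$$\frac1k\,\mathbb E_f\min_{\mathrm{dist}(S,S')\le t}|f(S')\cap L|\ge\hat S[L]-5\delta.$$

Apply Lemma 4 to each realization of $f$, and let $\bar q_B$ be the average of $q_B$ over $f$. The average of $\hat S$ over the transversals of $B$ is the empirical distribution $\hat B$. Lemma 4(i) therefore gives $\bar q_B[L]\ge\hat B[L]-6\delta$ for all $B$ and all $L\in\mathcal L$.

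Now let $B$ have i.i.d. entries from an arbitrary $\pi$, and put $q=\mathbb E\bar q_B\in\mathcal Q$. By Lemma 4(ii) and convexity of TV,
$$\mathbb E\max_{L\in\mathcal L}\big(\hat B[L]-q[L]\big)\le6\delta+\mathbb E\,\mathrm{TV}(\bar q_B,q)\le7\delta.$$
This is (3) with sample size $\nu K$ and accuracy $7\delta$. Hence
$$s_{7\delta}(\mathcal L)\le\nu K\le17(t+1)K\,\frac{n_1}{T}\le\frac{\Gamma}{\delta^2}\left(1+\frac{n}{mT}\right).$$
Since $s_{7\delta}(\mathcal L)\ge2\Gamma/\delta^2$, rearranging gives the claim. $\square$
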